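# How Much Can an Energy Add to Labeled Data? Sharp Limits of Energy-Guided Learning for the Heat Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Chen and Teng learn solutions of the heat equation by combining labeled data with an exponentially weighted energy. We determine how far this design can be improved when the source is known exactly. We allow any energy, any trial class and any $N$ linear labels. We require only that, apart from the labels, the source $f$ enters through a term $\int wfu$ whose weight has contrast $\sup w/\inf w\le\kappa$. For sources of parabolic smoothness $s\ge1$ with vanishing compatibility data, and weights depending only on time, the optimal squared $H^1_tH^1_x$ error has order

$$\min\bigl\{(\log\kappa)^{-(2s-1)},\ (N\log\kappa)^{-\frac{4s-2}{d+2}}\bigr\}$$

once $\kappa$ exceeds a constant. When labels are plentiful, the energy thus multiplies their effective number by $\log\kappa$ and no more. For $L^2$ sources and $L^2$ error we prove the corresponding sharp law for all space–time weights, and attain it by restarting the energy at labeled snapshots. For deterministic estimators, this last lower bound loses at most a factor $\log\kappa$ when the weight is replaced by an arbitrary inner product of condition number $\kappa$. In contrast, for smooth sources, $L^2$ error, time-dependent weights and no labels, the optimal squared error has order $1/\kappa$.

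## 1 Introduction

The Ritz method solves a symmetric elliptic equation by minimizing an energy minus the work $\int fu$ done by the source. The loss needs few derivatives and can be minimized over neural networks [7]. The heat operator is not symmetric, so this recipe does not apply directly to

$$\partial_tu-\Delta u=f\ \text{ in }Q=\Omega\times(0,1),\qquad u|_{\partial\Omega}=0,\qquad u|_{t=0}=0. \tag{1.1}$$

Here $\Omega\subset\mathbb R^d$ is a bounded smooth domain. We write $u^*=Sf$ for the solution.

Zhou, Chen and Teng [20] restore a Ritz structure with the weighted energy

$$\frac1\epsilon\int_Q e^{-t/\epsilon}\Bigl(\frac\epsilon2|u_t|^2+\frac12|\nabla u|^2-fu\Bigr).$$

They add a Sobolev fitting term and a debiasing term, both computed from noiseless labels of $u^*$ and its derivatives. The weight has contrast $\kappa=e^{1/\epsilon}$, and this factor appears in their tuning parameter and their excess risk bound.

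One may hope that a better energy, weight or debiasing term would extract more from the source at a moderate contrast. We ask how much can be extracted. To isolate the limitation of the loss itself, we give it the exact source, which corresponds to unlimited auxiliary data.

### 1.1 Our Contribution

**A sharp law for labels and contrast.** Theorems 3.1 and 3.2 show that the best loss resolves time frequencies up to order

$$L_*=\log\kappa+(N\log\kappa)^{2/(d+2)}. \tag{1.2}$$

The first theorem treats smooth sources and time-dependent weights in the norm of [20]. The second treats $L^2$ sources, $L^2$ error and all weights $w(x,t)$. The lower bounds allow nonlocal and nonconvex energies, arbitrary trial classes and random designs. The matching constructions use chosen linear labels rather than random point values.

**An obstruction for every inner product.** For $L^2$ sources and deterministic estimators, Theorem 3.3 replaces the weight by any positive operator of condition number $\kappa$. Without labels, a small error $\delta$ still requires $\kappa\ge\exp(c\delta^{-2/3})$.

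**An example with polynomial contrast.** If the source is smooth and only the $L^2$ error matters, an oscillating weight reaches error $\delta$ without labels at $\kappa\asymp\delta^{-2}$. This is optimal among time-dependent weights (Theorem 3.4).

### 1.2 Relevant Work

**Variational principles for evolution equations.** Weighted energies come from elliptic regularization and were developed by Ilmanen [11] and by Mielke and Stefanelli [14], who prove convergence and error estimates. That lack of symmetry prevents an exact principle of Ritz type is classical [8]. We quantify this obstruction in the presence of labels. Our starting point is that subgradients of a convex function have zero circulation, a form of cyclic monotonicity [17]. Residual minimization and the Brezis–Ekeland principle [3] are exact, but they pair $f$ with an expression containing $u_t$ and lie outside our class.

**Physics-informed learning.** The closest work is [20], which analyzes one loss of the type studied here. We do not use its statistical rates. Rates are also known for elliptic problems [2, 13], for regression under an approximate physical law [6], and for kernel methods with differential observations [4]. Lower bounds in this literature measure a lack of information. Ours hold when the source, and hence the solution, is completely determined. Training on successive time windows is familiar from [12].

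**Non-normal operators.** Exponential resolvent growth for Toeplitz matrices is described in [16]. Every matrix is close to one that can be diagonalized with polynomial condition number [1]. Theorem 3.3 differs because a minimum principle forces a real spectrum. Its proof uses Girko's Hermitization [10] and the $\cos^2$ prior familiar from the van Trees inequality [9].

## 2 Method

### 2.1 Energy-Guided Estimators

An *energy-guided estimator with $N$ labels and contrast $\kappa$* is specified by:

- a measurable weight $w>0$ on $Q$ with $\sup w/\inf w\le\kappa$;
- a linear map $\ell$ from solutions to $\mathbb R^N$, where $N=0$ is allowed;
- for each $y\in\mathbb R^N$, a function $E_y:L^2(Q)\to(-\infty,\infty]$ that is not identically $\infty$.

For every source $f$ in the class under study, it returns

$$\hat u_f\in\operatorname*{argmin}_u\Bigl\{E_{\ell(u^*)}(u)-\int_Qwfu\Bigr\}. \tag{2.1}$$

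The labels, the energy and the choice of minimizer may depend on a random seed whose law does not depend on $f$. The weight is deterministic. We assume that the error is jointly measurable in $f$ and the seed.

A trial class is imposed by setting $E_y=\infty$ outside it. Fitting and debiasing terms belong to $E_y$, while sample locations and additive noise belong to the seed. Any function of the labels and the seed is also of the form (2.1), with $E_y$ finite at a single point.

Since values of $f$ are linear in $u^*$, the estimator of [20] is covered, with $N$ proportional to its sample size. It remains covered, with $\kappa=e^{1/\epsilon}$, when its sampled source term is replaced by the exact integral.

Let $(\lambda_i,\phi_i)$ be the Dirichlet eigenpairs of $-\Delta$, and write $v_i(t)=\int_\Omega v(x,t)\phi_i(x)\,dx$. For an integer $s\ge0$, set

$$\mathcal F_s=\Bigl\{f:\ \sum_i\sum_{p=0}^s\lambda_i^{2(s-p)}\|f_i^{(p)}\|_{L^2(0,1)}^2\le1,\quad f_i^{(p)}(0)=0\text{ for }p<s\Bigr\}.$$

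Thus $\mathcal F_0$ is the unit ball of $L^2(Q)$. For $s\ge1$, a fixed multiple of $\mathcal F_s$ satisfies the regularity and compatibility assumptions of [20], so our lower bounds apply to their class.

As in [20], estimators measured in $H^1_tH^1_x$ must satisfy the lateral boundary condition. We therefore put

$$\|v\|_{H^1_tH^1_x}^2=\sum_i(1+\lambda_i)\|v_i\|_{H^1(0,1)}^2.$$

For a norm $Y$, define

$$\mathcal R_{N,\kappa}(\mathcal F,Y)=\inf\ \sup_{f\in\mathcal F}\mathbb E\|\hat u_f-Sf\|_Y^2,$$

where the infimum is over all estimators (2.1). We write $\mathcal R^{\rm time}_{N,\kappa}$ when $w$ must depend only on $t$.

### 2.2 A Restarted Loss Function

Let $\gamma=\log\kappa$ and $M(L)=\#\{i:\lambda_i\le L\}$. Given $n\ge1$, put $t_j=j/n$ and $\epsilon=1/(n\gamma)$. Let $P_\epsilon$ project onto the modes with $\lambda_i\le1/\epsilon$. Consider

$$\sum_{j=0}^{n-1}\Bigl\{\frac12\|u(t_j^+)-P_\epsilon u^*(t_j)\|_{L^2(\Omega)}^2+\int_{t_j}^{t_{j+1}}\!\!\int_\Omega e^{-(t-t_j)/\epsilon}\Bigl(\frac\epsilon2|u_t|^2+\frac12|\nabla u|^2-fu\Bigr)\Bigr\}. \tag{2.2}$$

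We minimize over functions $u=P_\epsilon u$ that are $H^1$ in time on each window. This loss has contrast $\kappa$ and uses $(n-1)M(n\gamma)$ labels.

**Proposition 2.1 (Error of the restarted loss).** *For every $f\in L^2(Q)$, the minimizer of (2.2) satisfies*

$$\|\hat u_f-Sf\|_{L^2(Q)}\le\frac{2}{n\log\kappa}\|f\|_{L^2(Q)}.$$

Each snapshot lets the weight run through its full range again. This is why labels and log-contrast multiply.

## 3 Theoretical Results

Constants in $\lesssim$ and $\asymp$ depend only on $\Omega$ and $s$. The quantity $L_*$ is defined in (1.2). All proofs are in the appendix.

### 3.1 Estimation Error Bounds

**Theorem 3.1 (Smooth sources).** *For each integer $s\ge1$ there is $\kappa_0(s)$ such that, for all $N\ge0$ and $\kappa\ge\kappa_0(s)$,*

$$\mathcal R^{\rm time}_{N,\kappa}(\mathcal F_s,H^1_tH^1_x)\asymp L_*^{-(2s-1)}\asymp\min\bigl\{(\log\kappa)^{-(2s-1)},\ (N\log\kappa)^{-\frac{4s-2}{d+2}}\bigr\}.$$

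The lower bound uses only smooth solutions, so pointwise derivative labels of any order are admissible. The upper bound uses a convex quadratic energy that is nonlocal in time.

**Theorem 3.2 (Square-integrable sources).** *For all $N\ge0$ and $\kappa\ge e$,*

$$\mathcal R_{N,\kappa}(\mathcal F_0,L^2)\asymp L_*^{-2}\asymp\min\bigl\{(\log\kappa)^{-2},\ (N\log\kappa)^{-\frac4{d+2}}\bigr\}.$$

*The upper bound is attained by (2.2).*

**Remark.** Labels alone achieve the rates $N^{-(4s-2)/(d+2)}$ and $N^{-4/(d+2)}$ in the two theorems. It suffices to interpolate the modes with $\lambda_i\le L$ by piecewise polynomials with time step $1/L$, where $L\asymp N^{2/(d+2)}$.

Hence at fixed $\epsilon$, no loss of the type in [20] improves on the best label-only rate, even with the exact source. If the contrast grows polynomially in $N$, the largest possible improvement is from $N$ labels to order $N\log N$. An improvement to $N^{1+\alpha}$, with $0<\alpha\le2/d$, requires $\kappa\ge\exp(cN^\alpha)$.

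### 3.2 Other Inner Products and Weaker Norms

**Theorem 3.3 (Arbitrary inner products).** *Let $\kappa\ge e$, and let $B$ be self-adjoint on $L^2(Q)$ with $I\le B\le\kappa I$. Replace $\int wfu$ in (2.1) by $\langle Bf,u\rangle$. Every deterministic estimator of this form with $N$ labels satisfies*

$$\sup_{f\in\mathcal F_0}\|\hat u_f-Sf\|_{L^2}^2\gtrsim\frac{1}{L_*^2\log\kappa}.$$

The next result shows that the smooth class of Theorem 3.1 and the weak norm of Theorem 3.2 cannot be combined in a logarithmic lower bound.

**Theorem 3.4 (Polynomial contrast).** *For every integer $s\ge1$ and all $\kappa\ge e$,*

$$\mathcal R^{\rm time}_{0,\kappa}(\mathcal F_s,L^2)\asymp\kappa^{-1}.$$

The optimal weight equals $\kappa$ on many thin time slabs and $1$ elsewhere. The loss reads the source on the slabs and is accurate off them. The slabs have total length $1/\kappa$, which is all that the $L^2$ norm charges for them.

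## 4 Discussion

In the settings of Theorems 3.1 and 3.2, the limit on energy guidance comes from the way the source is paired with the trial function. Changing the architecture, the regularizer or the debiasing term cannot remove it. These results concern exact minimizers and do not bound training time.

We do not know whether the extra factor $\log\kappa$ in Theorem 3.3 is necessary. We have also not shown that random point labels attain the upper bounds.

# Appendix

## A Notation and Background

Unmarked norms and inner products are those of $L^2$, and unmarked norms of operators are operator norms. Throughout, $\gamma=\log\kappa\ge1$. Multiplying $w$ and $E$ by the same positive constant does not change (2.1), so each lower bound starts from $1\le w\le\kappa$.

We write $\|X\|_{(k)}$ for the sum of the $k$ largest singular values of $X$. It is subadditive and satisfies $\|AXA'\|_{(k)}\le\|A\|\|X\|_{(k)}\|A'\|$. It also bounds $|\operatorname{tr}(UX)|$ for every contraction $U$ of rank at most $k$ [18].

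Weyl's law states that $M(L)\sim c_\Omega L^{d/2}$ with $c_\Omega>0$ [15]. By the maximum principle, the Dirichlet heat kernel satisfies

$$0\le H_t(x,y)\le(4\pi t)^{-d/2}e^{-|x-y|^2/4t}. \tag{A.1}$$

By the same principle, the gap in the second inequality is bounded by a constant when $y$ stays in a fixed compact subset of $\Omega$.

If $v$ vanishes at the left end of an interval, expanding the square gives $\|v'\|^2+\lambda^2\|v\|^2\le\|v'+\lambda v\|^2$ for $\lambda\ge0$. For $f\in\mathcal F_s$, the derivatives of $u_i^*$ up to order $s$ vanish at $0$. Therefore

$$\|(u_i^*)^{(p+1)}\|^2+\lambda_i^2\|(u_i^*)^{(p)}\|^2\le\|f_i^{(p)}\|^2,\qquad0\le p\le s. \tag{A.2}$$

## B Technical Tools

**Lemma B.1 (Loops that the labels cannot see).** *Given $f_1,\dots,f_D,g_1,\dots,g_D$, define $Fz=\sum_\nu(a_\nu f_\nu+b_\nu g_\nu)$ for $z=(a,b)\in\mathbb R^{2D}$. Suppose that $F$ maps the unit ball into $\mathcal F$ and that $|\langle wFz,v\rangle|\le A|z|\|v\|_Y$ for all $z,v$. Define a matrix $G$ and a number $\Theta$ by*

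$$Gz\cdot z'=\langle wFz',SFz\rangle-\langle wFz,SFz'\rangle,\qquad\Theta=\sum_\nu\bigl(\langle wg_\nu,Sf_\nu\rangle-\langle wf_\nu,Sg_\nu\rangle\bigr).$$

*If $\|G\|_{(2N)}\le\Theta$, then every estimator (2.1) with weight $w$ and $N$ labels satisfies*

$$\sup_{f\in\mathcal F}\mathbb E\|\hat u_f-Sf\|_Y\ge\frac{\Theta}{8AD}.$$

*Proof.* Fix the seed and let $J(a,b)=(-b,a)$. The space

$$Z=\{z:\ \ell(SFz)=\ell(SFJz)=0\}$$

is $J$-invariant and has codimension at most $2N$. Its orthogonal projection $P$ commutes with $J$. For $|z|<1$, the curve $z_\theta=e^{\theta JP}z$ is $2\pi$-periodic and lies in $z+Z$. The labels take a constant value $y$ on this affine space.

The function $\Psi(z')=\sup_u\{\langle wFz',u\rangle-E_y(u)\}$ is convex. It is finite on the intersection of $z+Z$ with the open unit ball, hence locally Lipschitz there. Write $\hat u_\theta=\hat u_{Fz_\theta}$. Optimality gives

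$$\Psi(z_{\theta'})\ge\Psi(z_\theta)+\langle wF(z_{\theta'}-z_\theta),\hat u_\theta\rangle .$$

So $\frac d{d\theta}\Psi(z_\theta)=\langle wF\dot z_\theta,\hat u_\theta\rangle$ almost everywhere, and this derivative integrates to zero. The derivative of $\langle wFz_\theta,SFz_\theta\rangle$ also integrates to zero. Consequently

$$\frac12\int_0^{2\pi}Gz_\theta\cdot JPz_\theta\,d\theta=\int_0^{2\pi}\langle wF\dot z_\theta,SFz_\theta-\hat u_\theta\rangle\,d\theta\le A\int_0^{2\pi}\|SFz_\theta-\hat u_\theta\|_Y\,d\theta.$$

Now take $z$ uniform in the unit ball. Each $z_\theta$ is uniform too, with covariance $I/(2D+2)$. Thus

$$A\,\mathbb E_z\|\hat u_{Fz}-SFz\|_Y\ge\frac{\operatorname{tr}((JP)^{\mathsf T}G)}{4D+4}\ge\frac{2\Theta-\|G\|_{(2N)}}{4D+4}\ge\frac\Theta{8D}.$$

Here we used $\operatorname{tr}(J^{\mathsf T}G)=2\Theta$ and $\operatorname{rank}(I-P)\le2N$. The law of $Fz$ does not depend on the seed, so averaging over the seed finishes the proof. ∎

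Call $j$ a *crossing at level $h$* of a sequence $(m_j)$ if $m_j\le h+1$ and $m_{j+1}\ge h$.

**Lemma B.2 (Many crossings at one level).** *Consider $R$ sequences in $[0,\gamma]$, each of length $k\ge2\gamma+2$. At some level $h$ they have at least $Rk/(4\gamma)$ crossings in total.*

*Proof.* The index $j$ is a crossing exactly when $m_j-1\le h\le m_{j+1}$, and all such $h$ lie in $[-1,\gamma]$. For one sequence these intervals have total length at least

$$\sum_{j<k}(m_{j+1}-m_j+1)\ge k-1-\gamma\ge k/2.$$

Sum over the sequences and average over $h$, using $\gamma+1\le2\gamma$. ∎

**Lemma B.3 (Singular values on a small set).** *For measurable $U\subset Q$, an integer $k\ge0$ and $\mu>0$,*

$$\|1_US1_U\|_{(k)}\le k/\mu+C|U|\mu^{d/2}.$$

*Proof.* For $j\ge1$, let $\omega_{ij}\in((j-\frac12)\pi,j\pi)$ solve $\omega\cos\omega+\lambda_i\sin\omega=0$. The functions $\sin(\omega_{ij}t)$ are the eigenfunctions of $-\partial_t^2$ with $v(0)=v'(1)+\lambda_iv(1)=0$. Their squared norms are at least $1/2$. So $\xi_{ij}=c_{ij}\phi_i(x)\sin(\omega_{ij}t)$ is an orthonormal basis of $L^2(Q)$ for suitable $c_{ij}^2\le2$.

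Put $\tilde\xi_{ij}(x,t)=\xi_{ij}(x,1-t)$ and $\mu_{ij}=(\lambda_i^2+\omega_{ij}^2)^{1/2}$. Then $(\partial_t-\Delta)\xi_{ij}=\pm\mu_{ij}\tilde\xi_{ij}$, which gives the singular value decomposition of $S$. The terms with $\mu_{ij}>\mu$ form an operator of norm at most $1/\mu$.

By (A.1), $\sum_{\lambda_i\le\mu}\phi_i(x)^2\le eH_{1/\mu}(x,x)\lesssim\mu^{d/2}$. Hence $\sum_{\mu_{ij}\le\mu}(\xi_{ij}^2+\tilde\xi_{ij}^2)\lesssim\mu^{1+d/2}$ pointwise, for every $\mu$. Summing over dyadic ranges, the remaining part of $1_US1_U$ has trace norm at most

$$\sum_{\mu_{ij}\le\mu}\mu_{ij}^{-1}\int_U(\xi_{ij}^2+\tilde\xi_{ij}^2)\lesssim|U|\mu^{d/2}.\qquad∎$$

## C Proof of Main Results

In Sections C.1, C.2 and C.5 we take $L$ to be the least multiple of $3$ with $L\ge C_0L_*$. The large constant $C_0$ is chosen last, and implied constants do not depend on it until then. This choice gives

$$\gamma\le L/C_0,\qquad N\gamma\le L^{1+d/2}/C_0. \tag{C.1}$$

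### C.1 Lower bound in Theorem 3.1

**Step 1: Select a level.** In Steps 1–3 we use the time variable $\tau=Lt\in(0,L)$. Fix $0\le\varphi\in C_c^\infty(1/3,2/3)$ with integral one. For $0\le r<L$, put

$$\varphi_r=\varphi(\cdot-r),\qquad W_r=\int w\varphi_r\,d\tau\in[1,\kappa].$$

Group the indices into consecutive blocks of three, and let $m_j$ be the median of $\log W_r$ on block $j$. Lemma B.2 gives a level $h$ with $\gtrsim L/\gamma$ crossings. Divide $w$, $E$ and the $W_r$ by $e^h$.

**Step 2: Build two profiles at each crossing.** At a crossing $j$, choose $r<r'$ in block $j$ with $W_r,W_{r'}\le e$. Choose $q<q'$ in block $j+1$ with $W_q,W_{q'}\ge1$. Set

$$\alpha_j=\vartheta\varphi_r-(1-\vartheta)\varphi_{r'},\quad\vartheta=\frac{W_{r'}}{W_r+W_{r'}},\qquad\beta_j=\frac{\varphi_q}{W_q}-\frac{\varphi_{q'}}{W_{q'}}.$$

Their derivatives up to order $s$ are uniformly bounded, and

$$\int w\alpha_j=\int w\beta_j=0,\qquad\int|w\alpha_j|\le e,\qquad\int|w\beta_j|=2. \tag{C.2}$$

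**Step 3: Measure the asymmetry.** Let $S_\mu v(\tau)=\int_0^\tau e^{-\mu(\tau-\sigma)}v(\sigma)\,d\sigma$, with $\mu\in[1,4]$. The support of $\alpha_j$ precedes that of $\beta_j$. Hence $\int w\alpha_jS_\mu\beta_j=0$, whereas

$$\int w\beta_jS_\mu\alpha_j=\Bigl(\int w\beta_je^{-\mu(\tau-r)}d\tau\Bigr)\Bigl(\int\varphi e^{\mu\sigma}d\sigma\Bigr)\bigl(\vartheta-(1-\vartheta)e^{\mu(r'-r)}\bigr).$$

The first factor is at least $e^{-\mu(q-r+2/3)}(1-e^{-2\mu/3})\gtrsim1$, since $q-r\le5$. The second is at least $1$. For the third there are two cases.

- If it is nonnegative at $\mu=5/2$, then $\vartheta\ge1/2$, and it is at least $\frac12(1-e^{-1/2})$ on $[1,2]$.
- Otherwise $(1-\vartheta)e^{5(r'-r)/2}\ge\max(\vartheta,1-\vartheta)\ge1/2$, and it is at most $-\frac12(e^{1/2}-1)$ on $[3,4]$.

Call the interval obtained in this way *good* for $j$.

**Step 4: Apply Lemma B.1.** Let $\nu=(j,i)$ range over crossings $j$ and modes $i$ with $\lambda_i/L$ in the good interval for $j$. By Weyl's law there are $D\gtrsim L^{1+d/2}/\gamma$ pairs. In the original time variable, define

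$$f_\nu=\pm\rho\,\alpha_j(Lt)\phi_i(x),\qquad g_\nu=\rho\,\beta_j(Lt)\phi_i(x),\qquad\rho=cL^{1/2-s}.$$

The $\alpha_j$ have disjoint supports, as do the $\beta_j$. So $F$ maps the unit ball into $\mathcal F_s$ for a small constant $c$. Choosing the signs by Step 3 gives $\Theta\gtrsim D\rho^2L^{-2}$.

Entries of $G$ vanish between different modes. By (C.2) and $\mu\ge1$, entries between crossings $j$ and $j'$ are $O(\rho^2L^{-2}e^{-|j-j'|})$. Schur's test gives $\|G\|\lesssim\rho^2L^{-2}$. Since $N/D\lesssim1/C_0$ by (C.1), we get $\|G\|_{(2N)}\le\Theta$ for large $C_0$.

By (C.2), the primitives in $t$ of $w(t)\alpha_j(Lt)$ and $w(t)\beta_j(Lt)$ are $O(1/L)$ and are supported in their own blocks. Integration by parts gives

$$|\langle wFz,v\rangle|\lesssim\rho L^{-3/2}|z|\Bigl(\sum_{\lambda_i\ge L}\|v_i'\|^2\Bigr)^{1/2}\le\rho L^{-2}|z|\,\|v\|_{H^1_tH^1_x}.$$

Lemma B.1 bounds the expected error below by a multiple of $\rho$. Jensen's inequality then gives squared risk $\gtrsim L^{1-2s}$. ∎

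### C.2 Lower bound in Theorem 3.2

Inside a fixed closed cube in $\Omega$, choose $\asymp L^{d/2}$ disjoint cubes $\mathcal C$ of side $L^{-1/2}$. For $1\le j\le L$, let $I_j=((j-\frac12)/L,j/L)$. Each cell $\mathcal C\times I_j$ has volume $v=\frac12L^{-1-d/2}$.

Apply Lemma B.2 to the medians of $\log w$ on these cells, with one sequence for each cube. This gives a level $h$ with $D\gtrsim L^{1+d/2}/\gamma$ crossings $\nu=(\mathcal C,j)$. Divide $w$ and $E$ by $e^h$.

Choose $U_\nu\subset\mathcal C\times I_j$ on which $w\le e$, and $U'_\nu\subset\mathcal C\times I_{j+1}$ on which $w\ge1$, both of measure $v/2$. Define

$$f_\nu=(2v)^{-1/2}1_{U_\nu},\qquad g_\nu=(2v)^{-1/2}w^{-1}1_{U'_\nu}.$$

Each family has disjoint supports, so $\|Fz\|\le|z|$ and $\|wFz\|\le2|z|$.

Causality gives $\langle wf_\nu,Sg_\nu\rangle=0$. Points of $U_\nu$ and $U'_\nu$ are separated by a time between $1/(2L)$ and $3/(2L)$, and by a distance at most $\sqrt{d/L}$. For large $L$, the heat kernel between them is therefore $\gtrsim L^{d/2}$. It follows that $\Theta\gtrsim DL^{d/2}v\gtrsim D/L$.

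Let $U$ be the union of all these sets, so that $|U|\le Dv$. We have $G=X-X^{\mathsf T}$ with $X=(wF)^*1_US1_UF$. Lemma B.3 with $\mu=\theta L$ yields

$$\|G\|_{(2N)}\lesssim\frac DL\Bigl(\frac N{\theta D}+\theta^{d/2}\Bigr).$$

Choose $\theta$ small and then $C_0$ large. By (C.1), this makes $\|G\|_{(2N)}\le\Theta$. Lemma B.1 gives expected error $\gtrsim1/L$, and hence squared risk $\gtrsim L^{-2}$. ∎

### C.3 Proposition 2.1 and the upper bound in Theorem 3.2

The loss (2.2) is coercive and strictly convex, and it splits over modes and windows. Fix a retained mode with eigenvalue $\lambda$ and a window $(t_j,t_{j+1})$. Let $v$, $u$ and $f$ denote the coefficients of the minimizer, the solution and the source. The optimality conditions are

$$-\epsilon v''+v'+\lambda v=f,\qquad v(t_j)-\epsilon v'(t_j)=u(t_j),\qquad v'(t_{j+1})=0.$$

These are Danckwerts' boundary conditions [5].

The function $z=v-\epsilon v'-u$ satisfies $z'+\lambda z=-\epsilon\lambda v'$ and $z(t_j)=0$. Testing with $z$ and with $z'$ gives $\|z\|\le\epsilon\|v'\|$ and $\langle z',v'\rangle\le0$. Testing $v'-\epsilon v''=u'+z'$ with $v'$ then gives

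$$\|v'\|^2+\tfrac\epsilon2v'(t_j)^2\le\|u'\|\|v'\|.$$

Thus $\|v-u\|\le2\epsilon\|u'\|$ on each window. By (A.2), a retained mode has total error at most $2\epsilon\|f_i\|$, and a discarded mode has norm at most $\epsilon\|f_i\|$. This proves Proposition 2.1.

**Choice of $n$.** For constants $a,b\ge1$, let $n\ge1$ be the largest integer with

$$b(n-1)M(n\gamma/a)\le N. \tag{C.3}$$

Maximality and Weyl's law give $N\lesssim n(n\gamma)^{d/2}$. Hence $n\gamma\gtrsim L_*$. Taking $a=b=1$ completes the proof of Theorem 3.2. ∎

### C.4 Upper bound in Theorem 3.1

**Lemma C.1 (A positive solver of high order).** *For $s\ge1$ there are $a\ge1$ and $C$, depending only on $s$, with the following property. For every $\Lambda\ge1$ and $\mu\in[0,1]$, there is a bounded self-adjoint operator $K\ge I/8$ on $L^2((0,\Lambda),e^{-at}dt)$ such that*

$$\|K(v'+\mu v)-v\|_{H^1(0,\Lambda)}\le C\|v^{(s+1)}\|_{L^2(0,\Lambda)}$$

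*whenever $v\in H^{s+1}(0,\Lambda)$ and $v(0)=\dots=v^{(s)}(0)=0$. The norms in this inequality are unweighted.*

*Proof.* Extend functions by zero to $t<0$, and let $\dagger$ denote the weighted adjoint.

**Step 1: Extrapolation.** For $\sigma\ge0$, let $\psi(\sigma,\cdot)$ be the polynomial of degree at most $s$ on $[1,2]$ such that

$$\int_1^2\psi(\sigma,y)q(-y)\,dy=q(\sigma)\qquad\text{for all polynomials $q$ of degree}\le s.$$

Set $\psi=0$ for $y>2$. Then $|\psi|\lesssim(1+\sigma)^s$. Define

$$R_\sigma g(t)=g(t+\sigma)-\int_1^2\psi(\sigma,y)g(t-y)\,dy,\qquad\Pi=I-R_0.$$

The operator $R_\sigma$ commutes with differentiation and annihilates polynomials of degree at most $s$. Taylor's formula and Minkowski's inequality give

$$\|R_\sigma g\|_{L^2(-\infty,\Lambda-\sigma)}\lesssim(1+\sigma)^{s+1}\|g^{(p)}\|_{L^2(-\infty,\Lambda)},\qquad0\le p\le s+1.$$

Apply this to $g=v,v',v''$ with $p=s+1,s,s-1$. For $f=v'+\mu v$ we obtain

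$$\|R_\sigma v\|_{H^1(-\infty,\Lambda-\sigma)}+\|R_\sigma f\|_{H^1(-\infty,\Lambda-\sigma)}\lesssim(1+\sigma)^{s+1}\|v^{(s+1)}\|. \tag{C.4}$$

The supremum norms obey the same bound by Sobolev's inequality.

**Step 2: Construction.** Consider the Banach space of bounded measurable kernels $k(t,y)$ on $[0,\Lambda]\times[1,\infty)$ that are Lipschitz in $t$, uniformly in $y$. Put $A_kg(t)=\int_1^\infty k(t,y)g(t-y)\,dy$. Then

$$A_k^\dagger g(t)=\int_{1<\sigma<\Lambda-t}k(t+\sigma,\sigma)e^{-a\sigma}g(t+\sigma)\,d\sigma.$$

Define

$$\mathcal Tk(t,y)=\int_{1<\sigma<\Lambda-t}k(t+\sigma,\sigma)e^{-a\sigma}\psi(\sigma,y)\,d\sigma,\qquad k_0(y)=\int_1^y\psi(0,y')e^{-\mu(y-y')}dy'.$$

The kernel $k_0$ is uniformly bounded, and $A_{k_0}f=\Pi v$. The norm of $\mathcal T$ is at most a constant times the integral plus the supremum of $e^{-a\sigma}(1+\sigma)^s$ over $\sigma\ge1$. For large $a$ it is at most $1/2$. The equation $k=k_0-\mathcal Tk$ then has a uniformly bounded solution.

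A delay by $y$ has weighted norm at most $e^{-ay/2}$. After increasing $a$, the weighted norms of $A_k$ and $\Pi$ are therefore at most $1/16$ and $1/2$. Hence

$$K=A_k+A_k^\dagger+R_0^\dagger R_0\ge(\tfrac14-\tfrac18)I.$$

**Step 3: Error.** Since $A_k=A_{k_0}-A_{\mathcal Tk}$, we have

$$(Kf-v)(t)=-R_0v(t)+R_0f(t)+\int_{1<\sigma<\Lambda-t}h_\sigma(t)\,d\sigma,$$

where

$$h_\sigma(t)=e^{-a\sigma}\bigl[k(t+\sigma,\sigma)R_\sigma f(t)-\psi(0,\sigma)R_0f(t+\sigma)\bigr].$$

By (C.4), the $H^1$ and supremum norms of $h_\sigma$ on $(0,\Lambda-\sigma)$ are $\lesssim e^{-a\sigma}(1+\sigma)^{s+1}\|v^{(s+1)}\|$. The derivative of the integral is

$$\int_{1<\sigma<\Lambda-t}h_\sigma'(t)\,d\sigma-h_{\Lambda-t}(t)1_{t<\Lambda-1}.$$

Every term thus satisfies the required bound, uniformly in $\Lambda$. ∎

*Proof of the upper bound.* Let $\kappa\ge\kappa_0=e^a$ and $\Lambda=\gamma/a$. Choose $n$ by (C.3) with $b=s+2$, and put $L=n\Lambda\gtrsim L_*$. In the variable $\tau=Lt$, use the weight $e^{-a(\tau-j\Lambda)}$ on the window $(j\Lambda,(j+1)\Lambda)$. Its contrast is $\kappa$.

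Fix a mode with $\mu=\lambda_i/L\le1$. The function $U(\tau)=u_i^*(\tau/L)$ solves $U'+\mu U=g$, where $g(\tau)=L^{-1}f_i(\tau/L)$. Let $q_j$ be the Taylor polynomial of $U$ of degree $s$ at $j\Lambda$, so that $q_0=0$. On window $j$, set

$$\tilde U=q_j+K(g-q_j'-\mu q_j).$$

Lemma C.1, applied to $U-q_j$, gives $\|\tilde U-U\|_{H^1}\lesssim\|U^{(s+1)}\|$ on that window.

For $j\ge1$, let $\iota_j$ be the jump of $\tilde U$ at $j\Lambda$. It is a linear functional of $u^*$. It is also the jump of $\tilde U-U$, so it is bounded by a constant times the $H^1$ errors on the two adjacent windows. Subtract $\iota_j(1-\tau+j\Lambda)_+$ on window $j$. The resulting function $\hat U$ is continuous, and

$$\|\hat U-U\|_{H^1(0,L)}\lesssim\|U^{(s+1)}\|_{L^2(0,L)}.$$

Take the coefficients of the $q_j$ and the jumps $\iota_j$ as labels. There are at most $N$ of them by (C.3). Set the modes with $\lambda_i>L$ to zero.

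The estimator has the form $\mathbf Kf+u_y$, where $u_y$ depends only on the labels. On the span of the retained modes, $\mathbf K$ is invertible and positive for the $w$-weighted inner product. The estimator is therefore the unique minimizer in (2.1) for

$$E_y(u)=\tfrac12\langle w\mathbf K^{-1}(u-u_y),u-u_y\rangle,$$

with $E_y=\infty$ off that span. Returning to the variable $t$ and using (A.2),

$$\|\hat u_f-u^*\|_{H^1_tH^1_x}^2\lesssim L^{1-2s}\sum_{\lambda_i\le L}\|f_i^{(s)}\|^2+\sum_{\lambda_i>L}\lambda_i\|f_i\|^2\lesssim L^{1-2s}.\qquad∎$$

### C.5 Proof of Theorem 3.3

Let $\delta=\sup_{f\in\mathcal F_0}\|\hat u_f-Sf\|$, which we may assume is finite. We first pass to a linear estimator.

**Lemma C.2 (Linearization).** *There is a bounded operator $K=S+X+R$ such that $BK$ is self-adjoint, $\|X\|\le5\delta$ and $\operatorname{rank}R\le N$.*

*Proof.* Let $Z=\ker(\ell S)$, and let $V\subset Z$ have finite dimension $k$. On the unit ball of $V$, the function $\Psi(f)=\sup_u\{\langle Bf,u\rangle-E_0(u)\}$ is convex and Lipschitz. Almost everywhere, $\partial_g\Psi(f)=\langle Bg,\hat u_f\rangle$ for all $g\in V$. Let $r(f)$ be the orthogonal projection of $\hat u_f-Sf$ onto $BV$. It is determined by $f$ and $\nabla\Psi(f)$, so it is measurable, and $\|r(f)\|\le\delta$.

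Let $\mathcal X$ be the affine space of linear maps $X:V\to BV$ for which $\langle Bg,(S+X)f\rangle$ is symmetric on $V$. Take a positive definite $\Sigma$ on $V$ of trace one, with orthonormal eigenvectors $z_i$ and eigenvalues $a_i^2$.

Let $\xi_i$ be independent with density $\cos^2(\pi x/2)$ on $[-1,1]$, and put $f=\sum a_i\xi_iz_i$. Then $\|f\|\le1$. The scores $\eta_i=\pi\tan(\pi\xi_i/2)$ satisfy $\mathbb E\eta_i\eta_j=\pi^21_{i=j}$ and $\mathbb E[h\eta_i]=\mathbb E\,\partial_{\xi_i}h$ for Lipschitz $h$.

Define $Xz_i=a_i^{-1}\mathbb E[r(f)\eta_i]$. For $i\ne j$,

$$\langle Bz_j,(S+X)z_i\rangle=a_i^{-1}\mathbb E[\eta_i\,\partial_{z_j}\Psi(f)]=(a_ia_j)^{-1}\mathbb E[\Psi(f)\eta_i\eta_j].$$

So $X\in\mathcal X$. Bessel's inequality gives $\operatorname{tr}(X\Sigma X^*)\le\pi^2\delta^2$. For singular $\Sigma$, using $(\Sigma+I/k)/2$ gives the bound $2\pi^2\delta^2$.

This trace is continuous, convex in $X$ and linear in $\Sigma$, and $\Sigma$ ranges over a compact convex set. The minimax theorem [19] therefore gives

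$$\min_{X\in\mathcal X}\|X\|^2=\sup_\Sigma\inf_{X\in\mathcal X}\operatorname{tr}(X\Sigma X^*)\le2\pi^2\delta^2.$$

Let $V$ increase to a dense subspace of $Z$, extend each minimizer by zero on $V^\perp$, and take a weak operator limit $X$. Then $\|X\|\le5\delta$, and the symmetry holds on $\bar Z$.

Let $P$ be the $B$-orthogonal projection onto $\bar Z$, let $\dagger$ be the $B$-adjoint, and put $K_1=(S+X)P$. The symmetry says that $PK_1=K_1^\dagger P$. Hence $K=K_1+K_1^\dagger-PK_1$ is $B$-self-adjoint. It agrees with $S+X$ on $\bar Z$, which has codimension at most $N$. ∎

We now complexify. The operator $K$ has real spectrum, whereas the time-periodic heat operator has many non-real eigenvalues. We compare their determinants.

**Step 1: Comparison operator.** Let $m(z)=1/(z+1+\mathrm i)$. The closure of $m(\mathbb R)$ is the circle $\Gamma=\{|z+\mathrm i/2|=1/2\}$, which contains $0$. The point $z_0=m(1+\mathrm i)$ lies strictly inside it. Put $4r=\operatorname{dist}(z_0,\Gamma)$ and $\mathbb D_t=\{|z-z_0|\le t\}$.

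Obtain $S^\circ$ from $S$ by replacing the initial condition with periodicity in time on the modes with $\lambda_i\le L/r$. This changes each such mode by rank one. Since $\operatorname{Re}\langle S^\circ f,f\rangle\ge0$, the operator $T=m(LS^\circ)$ has norm at most $1$.

On the periodic modes, $T$ is normal with eigenvalues $m(L/(\lambda_i+2\pi\mathrm ik))$, $k\in\mathbb Z$. On the other modes $\|LS\|\le r$, so $\|T-m(0)\|\le r$ there.

Let $\zeta_1,\dots,\zeta_n$ be the periodic eigenvalues in $\mathbb D_{3r}$, and let $P$ be the orthogonal projection onto their eigenvectors. Since $m(0)\notin\mathbb D_{3r}$, they come from pairs with $|\lambda_i+2\pi\mathrm ik|\lesssim L$. Conversely, every pair with $(\lambda_i+2\pi\mathrm ik)/L$ near $(1-\mathrm i)/2$ gives an eigenvalue in $\mathbb D_r$. Weyl's law yields

$$n\asymp\#\{j:\zeta_j\in\mathbb D_r\}\asymp L^{1+d/2}. \tag{C.5}$$

Suppose, for a small constant $c$, that $\eta:=L\delta\le c^2\gamma^{-1/2}$. Lemma C.2 and the resolvent identity give

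$$m(LK)=T+X'+R',\qquad\|X'\|\le10\eta,\qquad\operatorname{rank}R'\le q:=N+M(L/r).$$

The operator $B^{1/2}m(LK)B^{-1/2}$ is normal with spectrum in $\Gamma$. So $m(LK)$ and its resolvent on $\mathbb D_{2r}$ have norm $O(\sqrt\kappa)$.

**Step 2: Three finite matrices.** For $z\in\mathbb D_{2r}$, the inverse of $z-T(I-P)$ has norm at most $1/r$. For small $c$, the operator $A(z)=z-T(I-P)-X'$ therefore has an inverse of norm at most $2/r$. Define

$$F_0=I-TP/z,\qquad F_1=I-A^{-1}TP,\qquad F_2=F_1-A^{-1}R'=A^{-1}(z-m(LK)).$$

All three are the identity on the orthogonal complement of the fixed space $\operatorname{ran}P+\operatorname{ran}R'^*$. Replace them by their compressions to this space, whose dimension is at most $n+q$. By block triangularity, the inverse of the compression of $F_2$ is the compression of its inverse. The matrices have the following properties.

- The singular values of $F_0$ are $|z-\zeta_j|/|z|\ge|z-\zeta_j|$, together with ones.
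- $\|F_1-F_0\|\lesssim\eta$, and both matrices have norm at most $b=1+2/r$.
- $\operatorname{rank}(F_2-F_1)\le q$.
- $F_2$ is holomorphic and invertible, and each of its singular values $\sigma$ satisfies $|\log\sigma|\lesssim\gamma$.

**Step 3: The determinants are far apart.** Let $\Xi=\log|\det F_0|-\log|\det F_2|$. The second term is harmonic, so $\Delta\Xi=2\pi\sum_j\delta_{\zeta_j}$ in the interior of $\mathbb D_{2r}$. Test against a fixed nonnegative smooth cutoff equal to $1$ on $\mathbb D_r$. By (C.5),

$$\int_{\mathbb D_{2r}}|\Xi|\gtrsim n. \tag{C.6}$$

**Step 4: The determinants are close.** Put $\tau=c\gamma^{-1/2}$, so that $\|F_1-F_0\|\le\tau\le1/2$ for small $c$. Let $\Phi(F)$ be the sum of $\log\min\{b,\max\{\sigma,\tau\}\}$ over the singular values $\sigma$ of $F$.

A perturbation moves each singular value by at most its norm. It changes the number of singular values above any threshold by at most its rank. Therefore

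$$|\Phi(F_1)-\Phi(F_0)|\lesssim(n+q)\eta/\tau,\qquad|\Phi(F_2)-\Phi(F_1)|\le q\log(b/\tau).$$

For the same reasons, at most $2q+\#\{j:|z-\zeta_j|<2\tau\}$ singular values of $F_2$ lie outside $[\tau,b]$. Each contributes $O(\gamma)$ to $\bigl|\log|\det F_2|-\Phi(F_2)\bigr|$. Also,

$$\bigl|\log|\det F_0|-\Phi(F_0)\bigr|\le\sum_j\log_+\frac{\tau}{|z-\zeta_j|}.$$

Integrating these four bounds over $z$ gives

$$\int_{\mathbb D_{2r}}|\Xi|\lesssim(n+q)\frac\eta\tau+q\Bigl(\gamma+\log\frac1\tau\Bigr)+n\gamma\tau^2\lesssim n\Bigl(c+\frac{1+\log(1/c)}{C_0}\Bigr).$$

The last step uses $q\gamma\lesssim n/C_0$, which follows from (C.1) and (C.5).

For small $c$ and then large $C_0$, this contradicts (C.6). Hence $\delta\gtrsim\gamma^{-1/2}/L_*$. ∎

### C.6 Proof of Theorem 3.4

**Upper bound.** Since $S$ is compact, there is an orthogonal projection $P$ with finite-dimensional range $V$ such that $S_0=PSP$ satisfies $\|S-S_0\|\le1/\kappa$. On $V\times V$, the operator

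$$\mathbf K=\begin{pmatrix}I&S_0-I\\S_0^*-I&\bigl(1+(1+\|S\|)^2\bigr)I\end{pmatrix}$$

is positive definite, by its Schur complement. Its norm is bounded independently of $\kappa$.

Let $\chi_k(t)$ be the indicator that the fractional part of $kt$ is less than $1/\kappa$, and put $w=1-\chi_k+\kappa\chi_k$. As $k\to\infty$,

$$\langle\chi_kv,v'\rangle\to\kappa^{-1}\langle v,v'\rangle \tag{C.7}$$

uniformly for $v,v'$ in compact subsets of $L^2(Q)$. In particular, the map $(\alpha,\beta)\mapsto u=(1-\chi_k)\alpha+\chi_k\beta$ is injective on $V\times V$ for large $k$.

On its range set $E(u)=\frac12\langle\mathbf K^{-1}(\alpha,\beta),(\alpha,\beta)\rangle$, and set $E=\infty$ elsewhere. The minimizer in (2.1) is given by

$$(\alpha,\beta)=\mathbf K\bigl(P(1-\chi_k)f,\ \kappa P\chi_kf\bigr).$$

For $s\ge1$, the class $\mathcal F_s$ is relatively compact in $L^2(Q)$. By (C.7), uniformly on $\mathcal F_s$, we have $\alpha\to S_0f-Pf/\kappa$, and $\|\beta\|\le C$ for large $k$. Then $\beta-Sf$ stays in a compact set. A second use of (C.7) gives, for large $k$,

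$$\|\hat u_f-Sf\|^2\le\|\alpha-Sf\|^2+\|\chi_k(\beta-Sf)\|^2\lesssim\kappa^{-1}.$$

**Lower bound.** Let $1\le w(t)\le\kappa$. Fix a nonzero $\varphi\in C_c^\infty(1/2,1)$ with $0\le\varphi\le1$. For $j\ge0$, put

$$\varphi_j(t)=\varphi(2^jt),\qquad W_j=2^j\int w\varphi_j\,dt,$$

so that $1\lesssim W_j\le\kappa$. Choose $j$ to maximize $2^{-(2s+3)j}W_j$. Then $W_{j+1}\lesssim W_j$ and $W_j\gtrsim2^{(2s+3)j}$.

Apply Lemma B.1 with $N=0$, $D=1$ and the pair

$$\rho\,\varphi_{j+1}(t)\phi_1(x),\qquad\rho\,\varphi_j(t)\phi_1(x),\qquad\rho=c2^{-js}.$$

For small $c$, the map $F$ sends the unit ball into $\mathcal F_s$. The support of the first source precedes that of the second, so $\Theta\gtrsim\rho^24^{-j}W_j$. Since $w^2\le\kappa w$, we may take $A^2\lesssim\rho^2\kappa2^{-j}W_j$. The expected error is therefore at least

$$\frac\Theta{8A}\gtrsim2^{-(s+3/2)j}(W_j/\kappa)^{1/2}\gtrsim\kappa^{-1/2}.$$

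Jensen's inequality completes the proof. ∎
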